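# Veto Cycles: The Price of Stable Matching Repair across Evidence Lifetimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluations made during one stable matching repair remain usable until their edges are invalidated, so each repair affects the cost of later ones. Sun et al. (2026) attain the optimal first-order certification time for a single repair on priority-star markets. We determine how far this guarantee extends to general markets and sequences of updates. The benchmark is the best $\delta$-correct policy for the realized sequence, as $\delta\downarrow0$. For $N$ requesters and $K\ge N$ providers, let $\Gamma=\min\{N,K/N\}$. The optimal worst-case ratio for total certification time is $\Theta(N\ln(2\Gamma))$, and it is $(1+o(1))N\ln\Gamma$ as $\Gamma\to\infty$. For total evaluations it is $(2+o(1))\ln N$. The two objectives conflict, and we determine their trade-off up to an additive $O(N\ln\ln N)$. The lower bounds hold with immediate feedback and one changed utility per update. Solving the history-adjusted information-load program exactly at every update can be polynomially worse: its time ratio is $\Omega(\min\{\sqrt{NK},N^2\})$.

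## 1 Introduction

A platform that certifies a stable matching from noisy evaluations must do so again when utilities change. In the model of Sun et al. (2026), a notification names the edges whose observations have expired, all other observations are kept, and each round evaluates one matching. They bound repair time from below by an information-load program, and their Priority-Search attains the bound on priority-star markets. That guarantee covers one repair, and they leave general markets open. Evidence is kept in order to shorten later repairs, so we study the cost of the whole sequence.

**Why a fast repair can leave poor evidence.** Two choices barely affect the length of a repair but determine what its successors inherit. One is how to use endpoints that are not bottlenecks. Spending them on the right edges can save a factor of order $N$ later. The other arises when several edges could each prove the same outcome. Each chosen proof may be invalidated in turn, which costs a logarithmic factor. The effects interact, because thinly spread evidence adds up over all edges that could serve as the proof.

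We therefore ask: *how close can one policy come, on every sequence of updates, to the best correct policy for that sequence?*

First, we construct a *veto market*, in which any one of many weak preferences prevents an exchange among other requesters. It yields lower bounds on total time, total evaluations, and their trade-off.

Second, we match these bounds with *hedged repair*, a multiplicative sampling rule that also invests spare capacity.

Third, we examine *myopic* planning, which solves the information-load program exactly in each repair. The table lists the resulting worst-case time ratios.

| Providers | Best policy | Best policy with evaluation ratio $\le\ln^3N$ | Every myopic planner |
|---|---|---|---|
| $K=N$ | $\Theta(N)$ | $\sim N\ln N$ | $\Omega(N)$ |
| $K=N^{3/2}$ | $\sim\frac12N\ln N$ | $\sim N\ln N$ | $\Omega(N^{5/4})$ |
| $K=N^3$ | $\sim N\ln N$ | $\sim N\ln N$ | $\Omega(N^2)$ |

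Instance optimality also fails on priority-star markets. For a fixed group size, the ratio of Priority-Search grows with the number of groups, while uniform sampling is nearly optimal.

## 2 Related work

Change of measure and likelihood-ratio stopping give first-order optimal identification in a fixed environment (Chernoff, 1959; Kiefer and Sacks, 1963; Kaufmann et al., 2016; Garivier and Kaufmann, 2016). Agrawal et al. (2023) add offline data. Pagare et al. (2025) and Athanasopoulos et al. (2026) prove information lower bounds for identifying a stable matching. The closest work is Sun et al. (2026), from which we take announced invalidations, endpoint load, and the information-load program. These optimality results concern one identification task. Our reduction in Section 4 applies their standard techniques to a sequence of tasks.

The reduced problem is a form of online covering. Multiplicative updates, harmonic lower bounds, and entropy potentials come from that literature (Alon et al., 2009; Buchbinder and Naor, 2009; Buchbinder et al., 2014). After our reduction, the row-sparsity bounds of Gupta and Nagarajan (2014) and Bhattacharya et al. (2023) already give ratios $O(\ln N)$ for evaluations and $O(N\ln N)$ for time. Covering with load or norm objectives charges the accumulated vector (Azar et al., 2013; Kesselheim et al., 2024), whereas repair time charges the load of each increment. Our contributions are the lower bounds for stable matching, the sharp constants, the dependence on $K/N$, and the trade-off.

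A requester who starts a rejection chain and is later rejected by it is an *interrupter* in the sense of Kesten (2010). Ergin (2002) studied the priority cycles that permit this. The veto market uses many interrupters to create interchangeable statistical evidence.

## 3 Problem formulation

A market has $N$ requesters, $K\ge N$ providers, a nonempty edge set $E$, and public strict provider priorities. Providers find all their edges acceptable. For a profile $\mu$ of requester utilities, $\mathrm{DA}(\mu)$ is the outcome of requester-proposing deferred acceptance (Gale and Shapley, 1962), which does not depend on proposal order. A requester accepts only edges of positive utility and breaks ties by provider index.

**Assumption 1 (Scenarios).** A *scenario* is a finite sequence $\omega=(\mu_h,\mathcal C_h)_{h\le H}$ fixed in advance. Here $\mu_h\in(-1,1)^E$, $\mathcal C_1=E$, and $\mathcal C_h$ contains every edge whose mean changes at epoch $h$. Each edge in $\mathcal C_h$ begins a new *lifetime*. Each lifetime supplies its own independent i.i.d. stream of $\pm1$ rewards with the current mean.

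**Assumption 2 (Short delays).** Put $\ell=\ln(1/\delta)$. Rewards are reported within $d=o(\ell)$ rounds, and pending evaluations use no capacity. Given the issued rewards and the past, report times have the same conditional law in all scenarios.

**Assumption 3 (Completed repairs).** Repair $h$ starts when $\mathcal C_h$ is announced. The policy evaluates one matching per round and outputs a matching after $\tau_h$ rounds. All reports arrive before the next notification, and no evidence is collected between repairs. The policy is not told the means, $H$, or later notifications.

A scenario is *regular* if DA is constant near each $\mu_h$. A policy, indexed by $\delta$ and possibly randomized, is *correct* if two conditions hold. In every scenario, each repair outputs a matching other than $\mathrm{DA}(\mu_h)$ with probability at most $\delta$. In every regular scenario, all repairs end almost surely.

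**Performance measures.** For regular $\omega$, define
$$
T(\pi,\omega)=\limsup_{\delta\downarrow0}\frac{\mathbb E\sum_h\tau_h}{\ell},\qquad
P(\pi,\omega)=\limsup_{\delta\downarrow0}\frac{\mathbb E[\text{evaluations issued}]}{\ell}.
$$
Let $T^\star(\omega)$ and $P^\star(\omega)$ be their infima over correct policies. The time and evaluation ratios of $\pi$ are
$$
\rho_T=\sup_{\omega\text{ regular}}\frac{T(\pi,\omega)}{T^\star(\omega)},\qquad
\rho_P=\sup_{\omega\text{ regular}}\frac{P(\pi,\omega)}{P^\star(\omega)}.
$$
Instance optimality means ratio one. Let $\mathcal R_T$ be the maximum of $\inf_\pi\rho_T$ over $N\times K$ markets, and define $\mathcal R_P$ likewise. Define $\mathcal R_T(B)$ by restricting the infimum to policies with $\rho_P\le B$.

## 4 Plans and valid evidence

Let $\operatorname{kl}(x,y)$ be the divergence between $\pm1$ laws with means $x$ and $y$. Pinsker's inequality gives $\operatorname{kl}(x,y)\ge(x-y)^2/2$. Let $\mathrm{Alt}(\mu)$ contain the profiles $\lambda\in(-1,1)^E$ with $\mathrm{DA}(\lambda)\ne\mathrm{DA}(\mu)$. For $n,x\in\mathbb R_+^E$, set
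$$
I(n,\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_en_e\operatorname{kl}(\mu_e,\lambda_e),\qquad
\mathsf L(x)=\max_v\sum_{e\ni v}x_e,
$$
where $v$ ranges over both sides of the market. By Kőnig's edge-coloring theorem, an integer vector $x$ can be issued in $\mathsf L(x)$ rounds.

A *plan* is a sequence $x_1,\dots,x_H\in\mathbb R_+^E$. Its *stock* $n_{h,e}$ is the amount placed on the current lifetime of $e$ through epoch $h$. The plan is *feasible* if $I(n_h,\mu_h)\ge1$ for every $h$. Its *load* is $\sum_h\mathsf L(x_h)$ and its *size* is $\sum_h\|x_h\|_1$.

A *planner* assigns a feasible plan to every regular scenario, with $x_h$ depending only on the first $h$ epochs. It sees the current means but not the future. Its ratios $\rho_T$ and $\rho_P$ compare its load and size with the smallest feasible values.

**Theorem 1 (Policies and planners, T-Plan).**

1. Fix a correct policy and $\delta<1/2$. Put $\ell'=(1-2\delta)\ln\frac{1-\delta}{\delta}\sim\ell$, and let $\ell'x_{h,e}$ be the expected number of evaluations of $e$ in repair $h$. Then $x_h$ depends only on the first $h$ epochs, and $\ell'\mathsf L(x_h)\le\mathbb E\tau_h$. On a regular scenario, $x$ is feasible whenever it is finite.
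2. $T^\star(\omega)$ and $P^\star(\omega)$ are the minimum load and minimum size of a feasible plan.
3. For every planner with finite ratios, there is a correct policy whose two ratios are no larger.

The proof of part 3 also gives ratio one when scenarios have a single epoch. The losses below therefore arise from repetition.

Let $\mathcal A(\mu)$ consist of the vectors $(\operatorname{kl}(\mu_e,\lambda_e))_e$ for those $\lambda\in\mathrm{Alt}(\mu)$ that differ from $\mu$ at no more than $2N$ providers.

**Lemma 1 (Sparse alternatives).** $I(n,\mu)=\inf_{a\in\mathcal A(\mu)}a\cdot n$.

Both statements are proved in Appendix A.

## 5 The price of repeated repair

**Theorem 2 (Optimal ratios, T-Price).** Let $6\le N\le K$ and $\Gamma=\min\{N,K/N\}$. All implied constants below are absolute.

1. $\mathcal R_T=\Theta(N\ln(2\Gamma))$. As $\Gamma\to\infty$,
$$\mathcal R_T=N\bigl(\ln\Gamma+O(\ln\ln\Gamma)\bigr).$$
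2. As $N\to\infty$,
$$\mathcal R_P=2\ln N+O(\ln\ln N).$$
3. As $N\to\infty$, uniformly for $\ln^3N\le B\le N$,
$$\mathcal R_T(B)=N\bigl(\ln\min\{N,K/B\}+O(\ln\ln N)\bigr).$$

For example, in balanced markets an evaluation ratio of $N^\alpha$, with $0<\alpha<1$, forces a time ratio of $(1-\alpha+o(1))N\ln N$. Appendix D derives the theorem from the next two.

**The veto market.** Choose positive integers $m,q$ with $m+2q\le N$ and $k:=K-2q\ge m+q$. The graph is complete.

- The requesters are *challengers* $1,\dots,m$, *seniors* $s_1,\dots,s_q$, and *juniors* $s'_1,\dots,s'_q$. Any remaining requesters always have all means equal to $-1/2$.
- The providers are a *pool* $1,\dots,k$, *relays* $w_1,\dots,w_q$, and $q$ *spares*.
- Pool providers rank seniors above challengers and challengers above juniors. Relay $w_c$ ranks $s'_c$ above $s_c$. Other priorities are arbitrary.

Every mean is $3/4$, $1/2$ or $-1/2$, except on *live* edges. These join challengers to the pool and have means in $(0,1/8]$. To *kill* an edge is to change its mean to $-1/2$.

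A requester is *settled* if its largest mean is at least $1/2$ and is attained at a single provider, its *favorite*. A profile is *clear* if every requester with a positive mean is settled and the favorites are distinct.

A profile is *armed* on a set $J=\{j_1,\dots,j_q\}$ of pool providers if the following hold, with indices modulo $q$.

- Senior $s_c$ has mean $3/4$ at $w_c$ and $1/2$ at $j_c$. Junior $s'_c$ has mean $3/4$ at $j_{c+1}$ and $1/2$ at $w_c$. Their other means are $-1/2$.
- Each challenger is either settled or *active*. The settled ones have distinct favorites among the spares and the pool providers outside $J$. The only positive edges of an active challenger are live edges into $J$.
- The set $Z$ of live edges of active challengers is nonempty.

Any edge of $Z$ prevents the seniors and juniors from obtaining their favorites. To certify the outcome, it is enough to show that *some* edge of $Z$ is positive.

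**Lemma 2 (Veto constraint).** In a clear profile, $I(n,\mu)\ge1$ whenever all $n_e\ge128$. In an armed profile, put $\kappa_e=\operatorname{kl}(\mu_e,0)$. Then
$$
\sum_{e\in Z}\kappa_en_e\ge1 \tag{1}
$$
is necessary for $I(n,\mu)\ge1$, and it is sufficient when all $n_e\ge128$. DA is locally constant at both kinds of profile.

Write $\mathsf H_q=1+\frac12+\dots+\frac1q$.

**Theorem 3 (Lower bounds, T-Veto).** Every correct policy on the veto market satisfies
$$
\rho_P\ge\mathsf H_{mq},\qquad
\rho_T+\frac{mq}{k-m}\min\{\rho_T,\rho_P\}\ge m\mathsf H_q. \tag{2}
$$
This holds even if $d=0$ and every notification after the first names exactly one edge, whose mean really changes.

The term $m\mathsf H_q$ is the cost of $m$ successive searches for a durable proof. The term containing the minimum bounds the help from evidence collected in advance. The proofs are in Appendix B.

**Hedged repair.** The planner raises a working stock $u$ continuously while some alternative is insufficiently excluded.

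> **Algorithm 1: Hedged repair.** Fix $\varepsilon\in(0,1/2]$ and a rate rule $f$. In epoch $h$:
>
> 1. Set $u_e=0$ for $e\in\mathcal C_h$.
> 2. While some $a\in\mathcal A(\mu_h)$ has $a\cdot u<1-\varepsilon$, choose one and follow $\dot u=f$ until $a\cdot u=1$.
> 3. Let $x_h$ be the increase of $u$ in step 2, divided by $1-\varepsilon$.

For the chosen $a$, let $S$ be its support. Put $p_e=a_eu_e$, $p_v=\sum_{e\ni v}p_e$, and $\sigma_e=p_i+p_j$ for $e=(i,j)$. We use three rules, with $f_e=0$ wherever unspecified:
$$
\begin{aligned}
\text{global:}\quad&f_e=p_e+\beta&&(e\in E),\text{ where }0<\beta\le1/N,\\
\text{local:}\quad&f_e=p_e+\varepsilon/N^2&&(e\in S),\\
\text{two-speed:}\quad&f_e=p_e+\varepsilon\Bigl(\frac{p_e}{\sigma_e+\varepsilon^2}+\frac{\sigma_e}{N}+\frac1{N^2}\Bigr)&&(e\in S).
\end{aligned}
$$
The global rule evaluates edges that are currently irrelevant. The two-speed rule accelerates edges whose endpoints are lightly used.

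**Theorem 4 (Upper bounds, T-Hedge).** On every market with $N\ge2$, Algorithm 1 is a planner. Put $C_\varepsilon=(1-\varepsilon)^{-2}$ and $W=\ln(1+N/\varepsilon^4)+2\varepsilon\ln(1+N^2/\varepsilon^3)$. Its ratios satisfy
$$
\begin{aligned}
\text{global:}\quad&\rho_T\le C_\varepsilon(1+\beta K)N\ln\frac{\mathrm e}{\varepsilon\beta N},\qquad
\rho_P\le C_\varepsilon(1+\beta NK)\ln\Bigl(1+\frac1{\varepsilon\beta}\Bigr),\\
\text{local:}\quad&\rho_P\le C_\varepsilon(1+2\varepsilon)\ln(1+N^2/\varepsilon^2),\\
\text{two-speed:}\quad&\rho_T\le C_\varepsilon(1+5\varepsilon)NW,\qquad
\rho_P\le C_\varepsilon(1+5\varepsilon+1/\varepsilon)W.
\end{aligned}
$$

None of these bounds depends on the number of updates or on the gaps. Appendix C proves them, and T-Plan transfers them to policies that do not know the means.

### 5.1 Repairs that are optimal one at a time

Call a planner *myopic* if each $x_h$ minimizes $\mathsf L(x_h)$ subject to $I(n_h,\mu_h)\ge1$, given the inherited stock. This is the first-order information-load program of Sun et al. (2026). Ties may be broken arbitrarily, so a myopic planner may use all its spare capacity.

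**Proposition 1 (Myopic planning).** For $6\le N\le K$, there is a market on which every myopic planner has $\rho_T=\Omega(\min\{\sqrt{NK},N^2\})$.

Next consider $g$ disjoint stars, each with one provider and $\Delta\ge2$ requesters, padded with isolated providers. Rescaling rewards to $\{0,1\}$ gives the priority-star model with threshold $1/2$, with the outside option as the fallback. Priority-Search runs sign tests down each priority list until one is positive. We rerun it after each notification on the retained samples.

**Proposition 2 (Priority stars).** On this market,
$$
\Bigl(\frac1g+\frac1{\Delta-1}\Bigr)^{-1}\le\inf_\pi\rho_T\le\Delta .
$$
Uniform sampling gives the upper bound. Priority-Search has $\rho_T\ge g$.

Both propositions are proved in Appendix E.

## 6 Limitations

The limit $\delta\downarrow0$ is taken for each fixed scenario before the worst case. The hard scenarios have small gaps and polynomially many updates, so T-Price does not predict typical performance. The upper bounds assume independent two-point rewards, completed repairs, and delays $o(\ln(1/\delta))$. We do not bound the computation needed to find a violated constraint. When $K/N$ is bounded, we obtain the order of $\mathcal R_T$ but not its leading constant.

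## 7 Conclusion

First-order optimality for one repair does not extend across evidence lifetimes. The unavoidable factors are $\Theta(N\ln(2\Gamma))$ in time and $(2+o(1))\ln N$ in evaluations, and hedged repair attains each. In balanced markets, no policy attains both in the worst case. Determining the optimal ratios for each individual priority structure remains open.

## A Proofs for plans and valid evidence

### A.1 Proof of T-Plan

Constants in this subsection may depend on the market and the scenario.

**From policies to plans.** The law of the first $h$ repairs depends only on the first $h$ epochs. The counts issued in repair $h$ have load at most $\tau_h$, so convexity gives $\ell'\mathsf L(x_h)\le\mathbb E\tau_h$.

Fix $h$ and $\lambda\in\mathrm{Alt}(\mu_h)$. Form $\omega'$ from the first $h$ epochs by keeping the notifications and setting the mean of each edge $e$ to $\lambda_e$ throughout its current lifetime. Enlarge the transcript by recording rewards when issued. Report times contribute no divergence by Assumption 2. The expected log-likelihood ratio through repair $h$ is therefore
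$$
\ell'\sum_en_{h,e}\operatorname{kl}(\mu_{h,e},\lambda_e).
$$
The event that repair $h$ outputs $\mathrm{DA}(\mu_h)$ has probability at least $1-\delta$ under $\omega$ and at most $\delta$ under $\omega'$. By data processing, the displayed quantity is at least $\ell'$. This proves part 1 and the lower bounds in part 2. Feasible plans exist by regularity and Pinsker's inequality. The minima are attained because the feasible set is closed and both objectives are coercive.

**From planners to policies.** In repair $h$, proceed as follows, waiting for all reports after each batch.

1. Evaluate each edge in $\mathcal C_h$ exactly $\lceil\sqrt\ell\rceil$ times. These pilot means, one per lifetime, and the true notifications define an estimated scenario $\hat\omega$ through epoch $h$.
2. Let $\hat x_h$ be the planner's answer on $\hat\omega$. Use zero instead if $\hat\omega$ is not a regular scenario or if $\|\hat x_h\|_1>\ell$. Evaluate each $e$ another $\lceil(\ell+\ell^{15/16})\hat x_{h,e}\rceil$ times.
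3. Let $\bar n$ and $\bar\mu$ be the counts and empirical means of the current lifetimes. Output $\mathrm{DA}(\bar\mu)$ if
$$
I(\bar n,\bar\mu)\ge\ell+2\ln(h+1)+3\sum_e\ln(\bar n_e+1). \tag{3}
$$
4. Otherwise raise all counts to $2\max_e\bar n_e$ and return to step 3.

**Correctness.** A wrong output implies $\mu_h\in\mathrm{Alt}(\bar\mu)$. Then $\sum_e\bar n_e\operatorname{kl}(\bar\mu_e,\mu_{h,e})$ is at least the right side of (3).

Fix $h$ and a deterministic count vector $\bar n\ge1$. The corresponding stream prefixes have $\prod_e(\bar n_e+1)$ possible mean vectors. Each has probability at most $\exp(-\sum_e\bar n_e\operatorname{kl}(\bar\mu_e,\mu_{h,e}))$. The preceding event thus has probability at most $\delta(h+1)^{-2}\prod_e(\bar n_e+1)^{-2}$. Summing over $h$ and $\bar n$ bounds the probability of any error by $\delta$.

**A bound on every path.** Fix a regular $\omega$. Choose $\gamma_0>0$ so that DA is constant within sup-distance $2\gamma_0$ of each $\mu_h$. Let $\nu$ be the least index from which all prefix means of all streams stay within $\gamma_0$ of their true values. Hoeffding's inequality gives $\mathbb E\nu^2<\infty$.

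At a common count $z\ge\nu$, Pinsker's inequality gives $I(\bar n,\bar\mu)\ge z\gamma_0^2/2$. Hence (3) holds once $z\ge\max\{\nu,C(1+\ell)\}$, and every repair ends almost surely. For $\ell\ge1$, induction on $h$ bounds all counts by $O(\nu+\ell^2)$. Total time and evaluations are therefore $O((1+d)(\nu+\ell^2))$.

Put $\gamma=\ell^{-1/8}$. Let $\mathcal G$ be the event that every prefix of length at least $\sqrt\ell$ has mean within $\gamma$ of its true value. By Hoeffding's inequality, $\Pr(\mathcal G^c)$ decays faster than every power of $\ell$. Cauchy–Schwarz shows that $\mathcal G^c$ contributes $o(1)$ to both expected costs.

**Cost on $\mathcal G$.** Write $\operatorname{kl}(x,y)$ as cross-entropy minus entropy. The cross-entropy combines two nonnegative logarithms with weights $(1\pm x)/2$. Moving $x$ by at most $\gamma$ from a fixed interior point therefore changes $\operatorname{kl}(x,y)$ by $O(\gamma)(1+\operatorname{kl}(x,y))$, uniformly in $y$.

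The set $\mathrm{Alt}$ is constant near $\mu_h$, and fixing one alternative gives $I(n,\mu_h)=O(\|n\|_1)$. For large $\ell$ it follows that
$$
|I(n,\mu')-I(n,\mu_h)|=O(\gamma)\|n\|_1\qquad\text{whenever }\|\mu'-\mu_h\|_\infty\le\gamma. \tag{4}
$$

On $\mathcal G$, the scenario $\hat\omega$ is regular. By (4), an optimal plan for $\omega$ becomes feasible for $\hat\omega$ after scaling by $1+O(\gamma)$. So the load and size of $\hat x$ exceed the minima for $\omega$ by factors at most $(1+O(\gamma))\rho_T$ and $(1+O(\gamma))\rho_P$. In particular, $\hat x$ is bounded and the cap in step 2 is inactive.

Applying (4) to the pilot means and to $\bar\mu$ gives, at the first test,
$$
I(\bar n,\bar\mu)\ge(\ell+\ell^{15/16})(1-O(\gamma)).
$$
This exceeds the threshold $\ell+O(\ln\ell)$. Pilots, rounding and waiting cost $O(\sqrt\ell+d)=o(\ell)$, which proves part 3.

Finally, replace the planner's answers by a fixed optimal plan for $\omega$, extended by zeros. The policy remains correct in every scenario and attains that plan's cost on $\omega$. This completes part 2. ∎

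### A.2 Proof of Lemma 1

Take $\lambda\in\mathrm{Alt}(\mu)$. Let $Q$ contain the providers matched in $\mathrm{DA}(\mu)$ or $\mathrm{DA}(\lambda)$, so $|Q|\le2N$. Let $\lambda'$ agree with $\lambda$ on edges at $Q$ and with $\mu$ elsewhere. Its divergence vector is coordinatewise no larger than that of $\lambda$.

Suppose $\mathrm{DA}(\lambda')=\mathrm{DA}(\mu)$. A provider left unmatched by DA never receives a proposal. Hence the runs under $\lambda$ and $\lambda'$ both coincide with their runs in the market restricted to $Q$. The profiles agree there, so $\mathrm{DA}(\lambda)=\mathrm{DA}(\mu)$, a contradiction. Thus $\lambda'\in\mathrm{Alt}(\mu)$. ∎

## B Proofs for the veto market

### B.1 Proof of Lemma 2

If some coordinate of $\lambda$ differs from $\mu$ by at least $1/8$, a stock of $128$ on that edge contributes at least one to $\sum_en_e\operatorname{kl}(\mu_e,\lambda_e)$. So consider $\|\lambda-\mu\|_\infty<1/8$. Settled requesters keep their favorites, and negative edges stay negative. In a clear profile, the outcome is therefore unchanged.

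In an armed profile, seniors and juniors keep their preference lists. Let all settled requesters propose first. They reach distinct providers, with $s_c$ at $w_c$ and $s'_c$ at $j_{c+1}$. If $\lambda_e\le0$ for every $e\in Z$, DA stops here.

Otherwise an active challenger proposes to some $j_{c+1}$ and displaces $s'_c$. Then $s'_c$ displaces $s_c$ from $w_c$, and $s_c$ displaces the holder of $j_c$. This continues around the cycle until $s_{c+1}$ displaces the challenger. Every provider in $J$ now holds a senior and rejects all further challengers. The resulting matching is the same whichever edges of $Z$ are positive, so it is $\mathrm{DA}(\mu)$.

The nearby alternatives are thus exactly those with $\lambda\le0$ on $Z$. For them, $\operatorname{kl}(\mu_e,\lambda_e)\ge\kappa_e$ on $Z$, which gives sufficiency. Local constancy holds because $\mu>0$ on $Z$. The same DA run shows that setting the means on $Z$ to zero, with no other change, gives an alternative. This proves necessity. ∎

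### B.2 Proof of T-Veto

Give all live edges the same mean $\eta$, and put $\kappa=\operatorname{kl}(\eta,0)$. We draw a scenario from a finite family before the policy starts. We may assume the policy has finite costs on this family, and we take the plans from part 1 of T-Plan for small $\delta$. Write
$$
X_T=\kappa\sum_h\mathsf L(x_h),\qquad X_P=\kappa\sum_h\|x_h\|_1 .
$$
Expectations below are over the scenario. The constant $C$ depends only on $N$ and $K$.

**Random elimination.** Start from an armed profile with $|Z|=z$. Kill one uniformly random remaining edge of $Z$ per update, until a single *survivor* is left. Let $n_e^{\rm last}$ be the stock of $e$ in the last of these epochs in which it is live.

When $t$ edges remain, their stocks sum to at least $1/\kappa$ by (1). These stocks do not depend on the next draw. The edge killed next, or the survivor if $t=1$, therefore has expected stock at least $1/(t\kappa)$. Summing over $t$,
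$$
\kappa\,\mathbb E\sum_{e\in Z}n_e^{\rm last}\ge\mathsf H_z, \tag{5}
$$
where $Z$ is the initial set.

**Evaluations.** Arm the first profile on $J=\{m+1,\dots,m+q\}$, with every challenger active and all $mq$ challenger edges into $J$ live. Run random elimination. By (5), $\mathbb EX_P\ge\mathsf H_{mq}$.

A plan that places $1/\kappa$ on the survivor in epoch 1, and $128$ on every edge in every epoch, is feasible by Lemma 2. Thus $\kappa P^\star\le1+C\kappa$. Letting $\delta\downarrow0$ and then $\eta\downarrow0$ gives $\rho_P\ge\mathsf H_{mq}$.

**Time.** Call pool provider $i$ the *home* of challenger $i$. In epoch 1, each challenger has mean $1/2$ at home and a live edge to every other pool provider. All other means are $-1/2$.

Run stages $r=1,\dots,m$. In stage $r$, draw a uniformly random $q$-subset $J$ of the pool, excluding $r$'s home and the providers of earlier survivors. At least $k-m$ providers are eligible. Make the following changes, one edge per update.

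1. Kill the live edges of $r$ outside $J$.
2. For each $j_c$ that is the home of a challenger, raise that challenger's mean at the $c$th spare to $3/4$.
3. Set the seniors' and juniors' entries equal to $3/4$, and then those equal to $1/2$, as in the definition of an armed profile.
4. Lower $r$'s mean at home to $-1/2$. The profile is now armed with $Z=\{r\}\times J$.
5. Run random elimination.
6. Undo steps 4, 3 and 2, in reverse order.

Apart from the $q$ armed profiles in each stage, every profile is clear.

The $m$ survivors form a matching, and none has been invalidated since epoch 1. Placing $1/\kappa$ on each of them in epoch 1, and $128$ on every edge in every epoch, is feasible. Hence
$$
\kappa T^\star\le1+C\kappa,\qquad\kappa P^\star\le m+C\kappa. \tag{6}
$$

Let $Y_r$ be $\kappa$ times the policy's stock on the edges of $r$ just before stage $r$. Let $A_r$ be $\kappa$ times the amount it adds to those edges during the stage. These edges share a requester, and the stages are disjoint, so
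$$
Y_r\le X_T,\qquad\sum_rY_r\le X_P,\qquad\sum_rA_r\le X_T.
$$
Given the earlier stages, each provider belongs to $J$ with probability at most $q/(k-m)$. The stock counted in (5) was either present on $\{r\}\times J$ before the stage or added during it. Therefore
$$
\mathbb EA_r+\frac{q}{k-m}\,\mathbb EY_r\ge\mathsf H_q .
$$
Summing over $r$ gives
$$
\mathbb EX_T+\frac q{k-m}\min\{m\,\mathbb EX_T,\ \mathbb EX_P\}\ge m\mathsf H_q .
$$
By (6), the limits superior of $\mathbb EX_T$ and $\mathbb EX_P$ as $\delta\downarrow0$ are at most $\rho_T(1+C\kappa)$ and $\rho_P(m+C\kappa)$. Letting $\eta\downarrow0$ proves (2). ∎

## C Proofs for hedged repair

### C.1 Duration of the flow

Let $D$ be the total duration of the continuous flow in Algorithm 1. The following bounds hold after any finite number of passes through its loop.

**Lemma 3.** Fix a feasible comparison plan of load $T_0$ and size $P_0$.

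1. Suppose $f_e\ge\psi(p_e)$ on $S$, where $\psi$ is positive, continuous, concave and nondecreasing on $[0,\infty)$. Then
$$(1-\varepsilon)D\le P_0\int_0^{1/\varepsilon}\frac{dr}{\psi(r)}.$$
2. Under the global rule,
$$(1-\varepsilon)D\le T_0N\ln\frac{\mathrm e}{\varepsilon\beta N}.$$

*Proof.* During the flow, $a\cdot u\le1$. For any $y\ge0$ with $a\cdot y\ge1$, the set $U=\{e\in S:y_e>\varepsilon u_e\}$ therefore satisfies
$$
\sum_{e\in U}a_ey_e\ge1-\varepsilon. \tag{7}
$$

*Part 1.* For each lifetime, let $y$ be the total amount the comparison plan ever places on it. If $y>0$, give that lifetime the potential
$$
y\int_{\min\{u/y,\,1/\varepsilon\}}^{1/\varepsilon}\frac{dr}{\psi(r)}.
$$
Here $u$ is zero before the lifetime begins and is frozen when it ends. The sum of these potentials starts at $P_0\int_0^{1/\varepsilon}dr/\psi(r)$ and stays nonnegative.

The totals for the current lifetimes dominate the comparison stock, so (7) applies to them. Concavity and monotonicity give $\psi(br)\ge\min\{b,1\}\psi(r)$ for $b,r\ge0$. Take $b=a_ey_e$ and $r=u_e/y_e$. The total potential then decreases at rate at least
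$$
\sum_{e\in U}\frac{\psi(a_eu_e)}{\psi(u_e/y_e)}\ge\sum_{e\in U}\min\{a_ey_e,1\}\ge1-\varepsilon .
$$

*Part 2.* Now let $y$ be the current comparison stock. Define
$$
\phi(y,u)=\Bigl[y\ln\frac{y}{\varepsilon u}\Bigr]_+,\qquad
V=\min_{z\ge0}\Bigl\{\frac z\beta+\sum_e\phi(y_e,u_e+z)\Bigr\},
$$
with $\phi(0,u)=0$, and $\phi(y,0)=\infty$ for $y>0$. The variable $z$ represents additional uniform sampling, charged at the time it would take. The function $\phi$ is nonincreasing in $u$ and jointly subadditive by the log-sum inequality. The minimum is attained, $V\ge0$, and initially $V=0$. We split each epoch into three events.

An invalidation sets $y_e=u_e=0$. This removes a nonnegative term, so $V$ does not increase.

Next the comparison plan adds a vector $x$ of load $t$. Then $x_e\le t$ and $\|x\|_1\le Nt$. Raise the minimizing $z$ by $\beta Nt$. By subadditivity, $V$ increases by at most
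$$
Nt+\sum_e\phi(x_e,\beta Nt)\le Nt\ln\frac{\mathrm e}{\varepsilon\beta N}.
$$

Finally the flow runs, and $V$ is nonincreasing. Suppose the current minimizer has $z>0$. After time $t\le z/\beta$, every $u_e$ has grown by at least $\beta t$. Using $z-\beta t$ shows that $V$ has fallen by at least $t$. If instead $z=0$, then $u_e>0$ wherever $y_e>0$. Keeping $z=0$ and using (7), the upper right derivative of $V$ is at most
$$
-\sum_{e\in U}\frac{y_ef_e}{u_e}\le-\sum_{e\in U}a_ey_e\le-(1-\varepsilon).
$$
A nonincreasing function with this derivative bound everywhere falls by at least $1-\varepsilon$ per unit time. Comparing the total decrease with the total increase proves the claim. ∎

### C.2 Proof of T-Hedge

The rates are Lipschitz in $u$, and $\sum_ep_e\le1$ during the flow. The set $S$ has at most $2N^2$ edges, with at most $2N$ at a requester and $N$ at a provider. We claim the following bounds.

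| Rule | Bound on $\mathsf L(f)$ | Bound on $\sum_ef_e$ | $\psi(r)$ |
|---|---|---|---|
| global | $1+\beta K$ | $1+\beta NK$ | $r+\beta$ |
| local | $1+2\varepsilon$ | $1+2\varepsilon$ | $r+\varepsilon/N^2$ |
| two-speed | $1+5\varepsilon$ | $1+5\varepsilon+1/\varepsilon$ | $\min\{r+\varepsilon^3/N,\ r/(2\varepsilon)+\varepsilon/N^2\}$ |

The first two rows are immediate. For the third, consider the three terms multiplied by $\varepsilon$ in the rule. Summed at one endpoint, they are at most $1$, $(2N+1)/N$ and $2/N$. Summed over $S$, they are at most $\varepsilon^{-2}$, $3$ and $2$. The two branches of $\psi$ correspond to $\sigma_e\ge\varepsilon^2$ and $\sigma_e<\varepsilon^2$. Bounding $1/\psi$ by the sum of their reciprocals gives $\int_0^{1/\varepsilon}dr/\psi(r)\le W$.

Each pass through the loop ends because the rates on $S$ are bounded away from zero. Suppose an epoch had infinitely many passes. By Lemma 3 and the table, $u$ would increase to a finite limit $u^\infty$. Eventually $u\ge(1-\varepsilon)u^\infty$. A later pass starting at $a\cdot u<1-\varepsilon$ would then have $a\cdot u^\infty<1$ and could not finish, a contradiction.

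At termination, Lemma 1 shows that the stock $u/(1-\varepsilon)$ satisfies the epoch's constraint. The plan's load and size are at most $D/(1-\varepsilon)$ times the corresponding table entries. Apply Lemma 3 with a comparison plan of minimum load or minimum size. For the two-speed time bound, also use $P_0\le NT_0$. ∎

## D Proof of T-Price

**Upper bounds.** Apply T-Hedge and T-Plan.

With $\varepsilon=\min\{1/2,1/\ln N\}$, the local rule has $\rho_P\le2\ln N+O(\ln\ln N)$. The two-speed rule has
$$
\rho_T\le N(\ln N+O(\ln\ln N)),\qquad\rho_P=O(\ln^2N).
$$
These bounds cover part 2, part 1 when $K\ge N^2$, and part 3 when $K/B\ge N$.

For part 1 with $K<N^2$, use the global rule with $\beta=\varepsilon/K$. It gives $\rho_T\le C_\varepsilon(1+\varepsilon)N\ln(\mathrm e\Gamma/\varepsilon^2)$. Take $\varepsilon=1/2$ for the order bound and $\varepsilon=1/\ln\Gamma$ for the sharp bound.

For part 3 with $K/B<N$, use the global rule with $\varepsilon=1/\ln N$ and $\beta=B/(NK\ln^2N)$. Then $\beta K\le\varepsilon^2$, so $\rho_T\le N(\ln(K/B)+O(\ln\ln N))$. Also $\rho_P=O(\ln N+B/\ln N)$, which is at most $B$ for large $N$.

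**Order of the time ratio, and the evaluation ratio.** If $m=\lfloor N/2\rfloor$ and $1\le q\le N/6$, the veto market exists and $k-m\ge K/6$. Taking $q=\lfloor N/6\rfloor$ in (2) gives $\rho_P\ge2\ln N-O(1)$.

Taking $q=\lceil\Gamma/12\rceil\le\min\{N/6,K/N\}$ gives $mq/(k-m)\le3$. Hence $\rho_T\ge m\mathsf H_q/4=\Omega(N\ln(2\Gamma))$.

**Sharp time bounds.** For part 1, put $G=\Gamma$ and $\Lambda=\ln\Gamma$. For part 3, put $G=\min\{N,K/B\}$ and $\Lambda=\ln N$. We may assume that $\Lambda$ is large and $G\ge\Lambda^2$, since otherwise the asserted lower bound is trivial. Choose
$$
m=\lfloor N(1-1/\Lambda)\rfloor,\qquad q=\lceil G/\Lambda^2\rceil\le\frac{2G}{\Lambda^2}\le\frac{N}{4\Lambda}.
$$
Then $m+2q\le N$ and
$$
k-m\ge K-N+\frac N{2\Lambda}\ge\frac K{2\Lambda}\ge q.
$$

In part 1, $mq/(k-m)\le4/\Lambda$, so (2) gives $\rho_T\ge m\mathsf H_q/(1+4/\Lambda)$. In part 3, $qB/(k-m)\le4/\Lambda$, so every policy with $\rho_P\le B$ has $\rho_T\ge m(\mathsf H_q-4/\Lambda)$. We have $\mathsf H_q\ge\ln G-2\ln\Lambda$ and $\ln G\le\Lambda$. Both bounds are therefore at least $N(\ln G-2\ln\Lambda-O(1))$. ∎

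## E Proofs for repairs that are optimal one at a time

### E.1 Proof of Proposition 1

Use the time construction of Appendix B.2 with two changes. Give live edges at pool provider $j$ the divergence $\kappa_e=(1+j/k)\kappa$. In step 5, kill edges in decreasing order of $j$. Bound (6) still holds. Constants below depend only on $N$ and $K$.

By Lemma 2, a myopic planner uses load at most $128K$ in a clear epoch. In an armed epoch, let $e^\star\in Z$ have the largest divergence. Let $\xi\ge0$ be the shortfall of the inherited stock in (1). Placing $\xi/\kappa_{e^\star}$ on $e^\star$ and $128$ everywhere is feasible. All edges of $Z$ share a requester, so the myopic choice satisfies
$$
\sum_{e\in Z}x_{h,e}\le\mathsf L(x_h)\le\frac{\xi}{\kappa_{e^\star}}+128K,\qquad
\sum_{e\in Z}\kappa_ex_{h,e}\ge\xi .
$$
Thus $\sum_{e\in Z}(1-\kappa_e/\kappa_{e^\star})x_{h,e}\le128K$. Each coefficient with $e\ne e^\star$ is at least $1/(2k)$. Only $O(1)$ new stock therefore survives on $Z$ into the next armed epoch.

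Let $Y'_r$ be $\kappa$ times the stock on $\{r\}\times J$ before stage $r$. As in Appendix B.2, $\mathbb EY'_r\le q\,\mathbb EX_T/(k-m)$. Each of the stage's $q$ armed epochs has $\xi\ge1-2Y'_r-O(\kappa)$ and $\kappa\mathsf L(x_h)\ge\xi/2$. Summing,
$$
\Bigl(1+\frac{mq^2}{k-m}\Bigr)\mathbb EX_T\ge\frac{mq}{2}-O(\kappa).
$$
Take $m=\lfloor N/2\rfloor$ and $q=\lfloor\min\{N/6,\sqrt{K/N}\}\rfloor$. The factor on the left is at most $4$. Letting $\kappa\downarrow0$ gives $\rho_T\ge mq/8$. ∎

### E.2 Proof of Proposition 2

**Uniform sampling.** Let $x_h=t_h\mathbf 1$, with $t_h\ge0$ as small as feasibility allows. Put $F_h=t_1+\dots+t_h$, and let $F_h^\star$ be the cumulative load of a feasible comparison plan. We show $F_h\le F_h^\star$ by induction, starting from $F_0=F_0^\star=0$.

Consider the choice $t_h=F_h^\star-F_{h-1}\ge0$. An edge whose lifetime began in epoch $b$ then has stock
$$
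F_h^\star-F_{b-1}\ge F_h^\star-F_{b-1}^\star.
$$
This is at least its comparison stock, so the choice is feasible and the induction follows. The uniform plan has load $\Delta F_H\le\Delta F_H^\star$. Now apply T-Plan.

**Lower bound.** Initially give each group's top-priority edge mean $1/2$ and its other edges mean $\eta\le1/8$. Put $\kappa=\operatorname{kl}(\eta,0)$. In stage $r$, choose a uniformly random survivor among the $\Delta-1$ lower edges of group $r$. Kill the other lower edges, and then the top edge.

The outcome now depends on the survivor's sign, so its stock must be at least $1/\kappa$. Within sup-distance less than $1/8$ of any of these profiles, only such exposed survivors affect the outcome. The survivors form a matching, so $\kappa T^\star\le1+O(\kappa)$.

Before stage $r$, the survivor's expected stock is at most $\mathbb EX_T/(\kappa(\Delta-1))$, because its group shares a provider. Hence
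$$
\mathbb EX_T\ge g\Bigl(1-\frac{\mathbb EX_T}{\Delta-1}\Bigr).
$$
Rearranging and taking limits as in Appendix B.2 gives the lower bound.

**Priority-Search.** We use two facts from the priority-star proof of Sun et al. (2026). Each sign test errs with probability at most $\delta$. On a stream with divergence $\kappa$ from the threshold, its stopping count divided by $\ell$ tends almost surely to $1/\kappa$.

In the scenarios above, no test errs with probability $1-O(\delta)$. On that event, no survivor is evaluated before its group's top edge is killed. The $g$ survivor tests then take place in different repairs. Fatou's lemma gives $T\ge g/\kappa$, and letting $\eta\downarrow0$ gives $\rho_T\ge g$. ∎
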